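\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cp}{\operatorname{cap}}

\title{Ambiguity of the true alignment under the TKF model of sequence evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the TKF91 model, with equal insertion and deletion rates, on a complete $d$-ary tree with $n$ leaves. We ask how far the columns of an alignment can be displaced while all its homologies remain correct. We show that, for each edge length, the largest displacement has one of three sizes: $\Theta(\log^2 n)$, $\exp((c+o(1))\sqrt{\log n})$ or $n^{c'+o(1)}$, with $c$ and $c'$ explicit. All three occur on binary trees. In the middle regime, if the sequences are shorter than this scale, then every permutation of the surviving ancestral characters occurs in a correct alignment. We also show that the first regime extends strictly beyond the Kesten--Stigum bound.
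\end{abstract}

\section{Introduction}

A multiple alignment carries two kinds of information. It says which characters are homologous, and it arranges the homology classes from left to right as columns. The first kind is called the \emph{homology structure} \cite{lunter}. It constrains the second: two columns with characters in the same sequence must appear in the order of those characters, and such constraints can be chained through other sequences. Columns that are not linked by a chain may be written in either order. Suppose that the sequences have evolved on a large tree, and that we are given their homology structure without error. How much of the alignment does it determine?

For two sequences the freedom is local. Thatte \cite{thatte} cut a pairwise alignment into blocks at the homologous pairs, and columns can move only inside a block. His blocks $C$ and $D$, which differ in the order of two gaps, are the smallest example. With many sequences the corresponding cut points are the gapless columns, whose density is exponentially small in the number of taxa. It is then not clear that anything keeps the freedom local. The question matters whenever the order of the columns is read as the order of an ancestral sequence. The same freedom also drives the cost of the likelihood algorithm of Lunter et al.\ \cite{lunter}; see \cite{bj}.

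That homologies define only a partial order is well known, and it is used in alignment algorithms; see \cite{mdw,sp,bhs}. Mathematical work on the TKF91 model \cite{tkf} has addressed other questions. Thatte \cite{thatte} showed that the homology structure of long sequences determines the tree, and that its probability is unchanged by moving the root. Arribas-Gil \cite{ag} studied parameter estimation through a description of the homology structure by independent variables. Legried and Roch \cite{lr} showed that the homologies between two distant sequences can be recovered when the tree is known and dense enough. We have found no result on the extent of the partial order that the model generates.

Two thresholds are familiar for processes on a $d$-ary tree in which a signal crosses each edge with probability $x$. One is the percolation threshold $dx=1$, which Mossel and Steel \cite{ms} showed to govern tree reconstruction in the random cluster model. The other is the Kesten--Stigum bound $dx^2=1$ \cite{ks}. In our problem $x$ is the probability that a character survives an edge. Ancestral characters reach the leaves when $dx>1$, and pairs of them reach a common leaf when $dx^2>1$.

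In this paper we measure the ambiguity by the largest displacement of a column in a correct alignment, and we determine its size. Between the two thresholds we find a regime in which it is larger than every power of $\log n$ and smaller than every power of $n$. On a binary tree it is then
\[
\exp\Big((2+o(1))\sqrt{\ln(1/(2x^2))\,\ln n}\Big).
\]
This regime contains $1/2\le x\le 0.55$, and it ends strictly before $x=1/\sqrt2$. We do not locate its end exactly. The nearest analogue that we know is the min-plus binary tree of Auffinger and Cable \cite{ac}, which grows like the exponential of the square root of the depth at one critical parameter value. Here such growth holds on an interval. Like them, we compare a convolution recursion with a function of $\ln^2$ of its argument. Our chains are built by repeated halving, as in Biskup's work on long-range percolation \cite{biskup}.

Section~\ref{model} describes the model and the partial order. Section~\ref{size} determines the size of the displacement, and Section~\ref{phases} locates the regimes. Open questions follow in Section~\ref{discussion}. The appendix treats the Kesten--Stigum bound.

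\section{The TKF91 model}
\label{model}

A sequence is an immortal link followed by a string of characters. Letters and substitutions will play no part. Each character dies at rate $\mu$. Each character, and the immortal link, gives birth at rate $\lambda$ to a new character placed directly on its right. We take $\lambda=\mu$, which is the long-sequence limit of the model \cite{metzler,ag}, and return to $\lambda<\mu$ in Section~\ref{discussion}.

The tree is the complete $d$-ary tree of height $h$, where $d\ge2$. It has $n=d^h$ leaves and all its edges have length $t$. The root sequence has $L$ characters. At each vertex the sequence is copied onto the outgoing edges, where the copies evolve independently. Copies of a character are regarded as the same character. We write
\[
x=e^{-\mu t},\qquad A=dx^2,\qquad \gamma=\ln(1/A).
\]
The parameters $d$ and $x$ are fixed, and \emph{w.h.p.}\ means with probability tending to $1$ as $h\to\infty$. Positive constants $c,C$ depend only on fixed parameters and may change between occurrences.

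Consider a character present at a vertex $v$. Its \emph{family} consists of itself and everything descended from it by births below $v$. Its \emph{range} is the set of vertices, from $v$ downwards, at which it is itself present. Different characters at $v$ have independent, identically distributed families. A range is the cluster of $v$ in bond percolation with parameter $x$, and the intersection of two independent ranges is such a cluster with parameter $x^2$. Let $s_k$ be the probability that a range reaches $k$ levels down, and let $s=\lim s_k$. We use the following standard facts; for the second see \cite{tkf,ag}.

\begin{lem}
\label{facts}
(i) Let $Z_i$ be a Galton--Watson process with offspring law $\mathrm{Bin}(d,p)$ and mean $m=dp$. Then
\[
\E Z_i^2\le m^i(1+m+\dots+m^i),\qquad \Prob(Z_i>0)\ge \frac{m^i}{1+m+\dots+m^i}.
\]
If $m>1$, the process survives with positive probability, and then $Z_i\to\infty$ almost surely.

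(ii) After time $\tau$, the families of $M$ characters have total size with mean $M$ and variance $2\mu\tau M$. Each family is extinct with probability $\mu\tau/(1+\mu\tau)$. The number of descendants of the immortal link is geometric on $\{0,1,\dots\}$ with mean $\mu\tau$.
\end{lem}

A \emph{column} is a character that is present in at least one leaf. Write $y\prec z$ if there are columns $y=y_0,\dots,y_r=z$, with $r\ge1$, such that each $y_{i-1}$ lies to the left of $y_i$ in some leaf. Write $\prec_v$ when only leaves below $v$ may be used. The alignments with the true homology structure are exactly the linear extensions of $\prec$. We call them \emph{correct}.

Number the root characters $1,\dots,L$ and give the immortal link the number $0$. The \emph{position} $\pi(y)$ of a character is the number of the root character or link from which it descends. Keep one master list of all characters, and insert each newborn directly after its parent. This list agrees with every sequence in the tree. Along it $\pi$ is nondecreasing, and each root character is first in its family. So there is a correct alignment in which the positions never decrease. We define the \emph{slack}
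\[
\sigma=\max\{\pi(y)-\pi(z):\ \text{some correct alignment puts $y$ before $z$}\},
\]
where the maximum is taken to be at least $0$.

Let $a$ and $b$ be root characters at distance $g=\pi(b)-\pi(a)\ge1$, and put
\[
u_h(g)=\Prob(a\prec b).
\]
The event includes that $a$ and $b$ are columns, and $u_0=1$. A chain from $a$ to $b$ stays between them in the master list. The event therefore depends only on the range of $b$ and on the families of the $g$ root characters from $a$ up to, but excluding, $b$. In particular, two characters at distance $g$ at any vertex $v$ of height $k$ satisfy $a\prec_v b$ with probability $u_k(g)$.

Given that $a$ and $b$ both survive, their distance is a Markov chain that moves from $g$ to $g+1$ at rate $\mu g$, and to $g-1$ at rate $\mu(g-1)$. Let $\Gamma(g)$ be its state after time $t$ when started at $g$.

We call $x$ \emph{rigid} if $\inf_h u_h(1)>0$, and \emph{loose} otherwise.

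\begin{lem}
\label{mono}
The function $u_h(g)$ is nondecreasing in $g$. If $x$ is loose, then $\inf_h u_h(g)=0$ for every $g$.
\end{lem}
\begin{proof}
Removing the family of a root character between $a$ and $b$ lowers their distance by one and can only destroy chains. This gives the first statement. The second follows from $u_{h+1}(1)\ge x^2\,\Prob(\Gamma(1)\ge g)\,u_h(g)$.
\end{proof}

If $dx\le1$ then $x$ is loose, since $u_h\le s_h^2\to0$. Theorem~\ref{thm-phases}(a), whose proof does not use Section~\ref{size}, shows that every loose $x$ has $\gamma>0$.

\section{The size of the slack}
\label{size}

The following theorem covers every value of $x$.

\begin{thm}
\label{main}
Fix $C_0$ and $\varepsilon>0$, and put
\[
W=\begin{cases}
h^2 & \text{if $x$ is rigid},\\
\exp\big(\sqrt{4\gamma h\ln2}\,\big) & \text{if $x$ is loose and } dx\ge1,\\
(dx)^{-2h} & \text{if } dx<1.
\end{cases}
\]
Let $W\le L\le n^{C_0}$. Then w.h.p.\ $cW\le\sigma\le CW$ in the first case, and $W^{1-\varepsilon}\le\sigma\le W^{1+\varepsilon}$ in the other two.
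\end{thm}

In the middle case $W$ is also a threshold for the sequence length.

\begin{cor}
\label{perm}
Let $x$ be loose with $dx>1$, so that a fraction $s+o(1)>0$ of the root characters are columns as $L\to\infty$.
\begin{enumerate}
\item[(a)] If $L\le W^{1-\varepsilon}$, then w.h.p.\ every permutation of these columns occurs in some correct alignment.
\item[(b)] If $W^{1+\varepsilon}\le L\le n^{C_0}$, then w.h.p.\ every correct alignment puts all but a fraction $o(1)$ of their pairs in the ancestral order.
\end{enumerate}
\end{cor}

We first outline the argument for the middle case.

\begin{enumerate}
\item A chain can pass from one subtree of the root to another only through a root character. This bounds $u_{h+1}$ by a sum of convolutions, from which we obtain the lower bound on $\sigma$.
\item For the upper bound, we look for a character $z$ halfway between $a$ and $b$ that is still together with $a$ at some vertex $j$ levels down, and with $b$ at another. Each candidate has probability about $A^{2j}$, so $g$ candidates allow $j\approx\ln g/(2\gamma)$. Halving the distance thus pays for $\ln g/(2\gamma)$ levels, and repeated halving pays for $\ln^2 g/(4\gamma\ln2)$ levels.
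\item An estimate for pairs of root characters extends to all columns at the cost of a power of $h$.
\end{enumerate}

\subsection*{A recursion for $u_h$}

For a function $f$ on the positive integers, $f^{*k}(g)$ denotes the sum of $f(g_1)\cdots f(g_k)$ over the $\binom{g-1}{k-1}$ compositions $g=g_1+\dots+g_k$.

\begin{lem}
\label{rec}
Let $\varphi_h(g)=A\,\E u_h(\Gamma(g))$. Then
\[
u_{h+1}(g)\le\sum_{k\ge1}(1-1/d)^{k-1}\varphi_h^{*k}(g).
\]
\end{lem}
\begin{proof}
Cut a chain from $a$ to $b$ into maximal pieces whose leaves lie below the same child of the root. A column at a cut is present below two children, so it is a root character. We obtain root characters $a=a_0,a_1,\dots,a_k=b$, in increasing order, and children $v_1,\dots,v_k$ with $v_i\ne v_{i+1}$, such that $a_{i-1}\prec_{v_i}a_i$ for each $i$.

The $i$th event has probability $\varphi_h(g_i)/d$, where $g_i$ is the distance from $a_{i-1}$ to $a_i$. It depends only on the families of the root characters from $a_{i-1}$ to $a_i$, restricted to the branch through $v_i$. Since $v_i\ne v_{i+1}$, the $k$ events are independent. Now sum over the $a_i$ and the $d(d-1)^{k-1}$ sequences of children.
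\end{proof}

\begin{lem}
\label{drift}
Let $\psi$ be increasing, concave and differentiable on $(0,\infty)$. Suppose that for every integer $g\ge1$ the number $r=\psi'(g)$ satisfies $r\le1/2$ and $r-r^2/2+1.1\,gr^2\le\rho$. Then $f=e^\psi$ satisfies $\E f(\Gamma(g))\le x^{-\rho}f(g)$.
\end{lem}
\begin{proof}
By concavity, $\psi(g+1)-\psi(g)\le r$ and, for $g\ge2$, $\psi(g-1)-\psi(g)\le-r$. For $0\le r\le1/2$ we have $e^r\le1+r+0.6r^2$ and $e^{-r}\le1-r+r^2/2$. So the generator $\mathcal L$ of the distance satisfies
\[
\frac{\mathcal Lf(g)}{\mu f(g)}\le g(r+0.6r^2)+(g-1)(-r+r^2/2)\le\rho .
\]
Hence $f$ of the distance at time $\tau$, multiplied by $e^{-\rho\mu\tau}$, is a nonnegative supermartingale.
\end{proof}

\subsection*{Nearby characters are not ordered}

\begin{prop}
\label{lower}
Let $x$ be loose, $\kappa>1/(4\ln2)$ and $0<\gamma'<\gamma$. Then for all $g$ and $h$,
\[
u_h(g)\le C\exp(\kappa\ln^2g-\gamma'h).
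\]
\end{prop}
\begin{proof}
Choose $\theta>0$ with $A(1+\theta)^2\le e^{-\gamma'}$, and let $f(g)=\exp(\kappa\ln^2(g+B))$. If the constant $B\ge e$ is large enough, Lemma~\ref{drift} gives $\E f(\Gamma(g))\le(1+\theta)f(g)$. We first show that
\begin{equation}
\label{conv}
R(g):=\sum_{k\ge2}\frac{f^{*k}(g)}{f(g)^k}\longrightarrow0\qquad(g\to\infty).
\end{equation}
Put $\Lambda=\ln(g+B)$. For a part $g_i$ of a composition of $g$, put $\zeta_i=(g_i+B)/(g+B)$ and $w=\ln(1/\zeta_i)\in[0,\Lambda]$. Then
\begin{equation}
\label{tangent}
\ln\frac{f(g)}{f(g_i)}=\kappa w(2\Lambda-w)\ge\kappa(2\Lambda-2)(1+\ln2-2\zeta_i).
\end{equation}
For $w\le2$, the inequality follows from the tangent bound $\ln(1/\zeta)\ge1+\ln2-2\zeta$. For $w>2$, it holds because $w(2\Lambda-w)$ increases on $[0,\Lambda]$ and $1+\ln2<2$.

We have $\sum_i\zeta_i\le1+kB/(g+B)$, so (\ref{tangent}) gives
\[
\prod_{i=1}^k\frac{f(g_i)}{f(g)}\le e^{2\kappa(2\Lambda-2)}q^k,\qquad
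q=\exp\Big(-\kappa(2\Lambda-2)\Big(1+\ln2-\frac{2B}{g+B}\Big)\Big).
\]
Here $q=O(g^{-2\kappa(1+\ln2)})$, and $gq\to0$ because $2\kappa(1+\ln2)>1$. Therefore
\[
R(g)\le Cg^{4\kappa}\sum_{k\ge2}g^{k-1}q^k=O(g^{4\kappa+1}q^2)=O(g^{1-4\kappa\ln2}),
\]
which proves (\ref{conv}).

Choose $G_1$ with $R(g)\le\theta$ for $g\ge G_1$. Then choose $\eta_0>0$ so small that $\sum_{k\ge2}\eta_0^{k-1}f^{*k}(g)\le\theta f(g)$ for $g<G_1$; these are finitely many finite sums. We claim that for $\eta\le\eta_0$,
\begin{equation}
\label{step}
u_h\le\eta f\quad\Longrightarrow\quad u_{h+1}\le e^{-\gamma'}\eta f .
\end{equation}
Put $\eta'=A(1+\theta)\eta\le\eta_0$, so that $\varphi_h\le\eta'f$. It suffices to show that $u_{h+1}(g)\le(1+\theta)\eta'f(g)$. This is trivial if $\eta'f(g)\ge1$. Otherwise Lemma~\ref{rec} gives
\[
u_{h+1}(g)\le\eta'f(g)+\eta'\sum_{k\ge2}(\eta')^{k-1}f^{*k}(g).
\]
For $g<G_1$ the sum is at most $\theta f(g)$ by the choice of $\eta_0$. For $g\ge G_1$ it is at most $f(g)R(g)\le\theta f(g)$, since $\eta'<1/f(g)$. This proves (\ref{step}).

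To start the induction, choose $G_2$ with $\eta_0f(G_2)\ge1$. By Lemma~\ref{mono} there is $h_0$ with $u_{h_0}(G_2)\le\eta_0$, and then $u_{h_0}\le\eta_0f$ everywhere. Finally, $\ln^2(g+B)-\ln^2g$ is bounded, and the heights $h<h_0$ are absorbed into $C$.
\end{proof}

\subsection*{Distant characters are ordered}

A \emph{block} is a set of consecutive root characters. In this subsection we assume $dx>1>dx^2$ and put $\delta=s^2/2$.

\begin{lem}
\label{double}
For $0<\varepsilon\le1$ there are constants $m$ and $C_1$ with the following property. If $j\ge m$, $g\ge C_1A^{-2j}$ and $u_k(g)\ge\delta$, then $u_{k+j}(g')\ge\delta$ for all $g'\ge(2+\varepsilon)g$.
\end{lem}
\begin{proof}
Let $\mathcal R$ and $\mathcal R'$ be independent ranges started at the same vertex. Let $Y_i$ be the conditional probability, given $\mathcal R$, that they share a vertex $i$ levels down. Lemma~\ref{facts} gives $\E Y_i\ge(1-A)A^i$. Also $Y_i\le x^iZ_i$, where $Z_i$ counts the vertices of $\mathcal R$ on that level, so $\E Y_i^2\le CA^{2i}$. By the Paley--Zygmund inequality there is $c_0>0$ with
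\[
\Prob(Y_i\ge c_0A^i)\ge c_0\qquad\text{for all }i.
\]

Take $a$ and $b$ at distance $g'$ in a tree of height $k+j$. Divide the characters between them into three blocks $I_1,I_2,I_3$, with $|I_1|=|I_3|=\lceil(1+\varepsilon/4)g\rceil$. Then $|I_2|\ge\varepsilon g/4$ if $C_1$ is large. Fix $K$ with $(1-\delta^2)^K\le0.1$. We proceed in four steps.

(1) Call a vertex $v$ of depth $m$ \emph{good for $a$} if $a$ is present at $v$ and its range from $v$ has $Y_{j-m}\ge c_0A^{j-m}$. Given the vertices of depth $m$ at which $a$ is present, they are good independently, each with probability at least $c_0$. By Lemma~\ref{facts}(i) we can fix $m$, independently of $j$, so that $a$ has at least $2K$ good vertices with probability at least $0.9s$. The same holds independently for $b$. When both events occur, choose $2K$ distinct vertices such that $v_1,\dots,v_K$ are good for $a$ and $w_1,\dots,w_K$ are good for $b$.

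(2) Condition on the ranges of $a$ and $b$ down to depth $j$, and fix $i\le K$. We seek a character $z_i\in I_2$ that is present with $a$ at a vertex $p_i$ of depth $j$ descending from $v_i$, and with $b$ at a vertex $q_i$ of depth $j$ descending from $w_i$. The characters of $I_2$ qualify independently, each with probability at least $x^{2m}c_0^2A^{2(j-m)}$. Since $|I_2|\ge\varepsilon C_1A^{-2j}/4$, we find $z_i,p_i,q_i$ for all $i$ with probability at least $0.9$, provided $C_1$ is large.

(3) The families of $I_1$ and $I_3$ are independent of everything used so far. By Chebyshev's inequality and Lemma~\ref{facts}(ii), $I_1$ has at least $g$ descendants at every $p_i$, and $I_3$ has at least $g$ at every $q_i$, except with probability at most $Cj/g\le CjA^{2j}/C_1$. This is below $0.1$ for all $j$ if $C_1$ is large. The distance from $a$ to $z_i$ at $p_i$, and from $z_i$ to $b$ at $q_i$, is then at least $g$.

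(4) Condition on the whole process down to depth $j$. The $2K$ vertices $p_i,q_i$ are distinct, so their subtrees evolve independently. For each $i$ we have $a\prec_{p_i}z_i\prec_{q_i}b$ with probability at least $\delta^2$. This happens for some $i$ with probability at least $0.9$.

Altogether $u_{k+j}(g')\ge0.9^5s^2>\delta$.
\end{proof}

\begin{cor}
\label{upper}
There is $G=\exp\big((1+o(1))\sqrt{4\gamma h\ln2}\,\big)$ such that $u_k(G)\ge\delta$ for all $k\le h$.
\end{cor}
\begin{proof}
Fix $\varepsilon$, and take $m$ and $C_1$ from Lemma~\ref{double}. If some character between $a$ and $b$ is present in all leaves, then $a\prec b$ whenever both are columns. So $u_k(g)\to s_k^2\ge s^2$ as $g\to\infty$, for each fixed $k$. Choose $g_0\ge C_1A^{-2m}$ with $u_k(g_0)\ge\delta$ for all $k\le m$. Put $h_0=m$ and
\[
g_{i+1}=\lceil(2+\varepsilon)g_i\rceil,\qquad j_i=\Big\lfloor\frac{\ln(g_i/C_1)}{2\gamma}\Big\rfloor,\qquad h_{i+1}=h_i+j_i .
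\]
Then $u_k(g_i)\ge\delta$ for all $k\le h_i$, by induction on $i$. Indeed, for $m<k\le h_{i+1}$ we apply Lemma~\ref{double} with $j=\min(k,j_i)$ to the height $k-j\le h_i$.

As $i\to\infty$ we have $\ln g_i\sim i\ln(2+\varepsilon)$ and $h_i\sim i^2\ln(2+\varepsilon)/(4\gamma)$. Hence $\ln^2g_i\sim4\gamma h_i\ln(2+\varepsilon)$. Since $h_{i+1}/h_i\to1$ and $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\subsection*{From root characters to all columns}

Say that a block $I$ \emph{connects} a leaf $\ell$ to a leaf $\ell'$ if $\ell=\ell'$, or if there are columns $y\preceq z$ with positions in $I$ such that $y$ is present in $\ell$ and $z$ in $\ell'$. This depends only on the families of $I$. Suppose that $I$ connects $\ell$ to $\ell'$, and that the block $I'$ directly after it connects $\ell'$ to $\ell''$. Then $I\cup I'$ connects $\ell$ to $\ell''$.

Call $I$ \emph{complete} if it connects every leaf to every leaf. In that case $y\prec z$ whenever $\pi(y)$ lies before $I$ and $\pi(z)$ lies after $I$. So if every block of length $T$ is complete, then $\sigma\le T$.

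\begin{lem}
\label{all}
Fix $\delta>0$, and let $L\le n^{C_0}$. If $u_k(G)\ge\delta$ for all $k\le h$, then w.h.p.\ $\sigma\le Ch(G+h)$.
\end{lem}
\begin{proof}
For a set $S$ of leaves, let $\cp_v(S)$ be the probability that a range started at $v$ meets $S$. Let $S^I\supseteq S$ be the set of leaves to which $I$ connects some leaf of $S$. Put $\eta=\delta/2$. We first prove the following claim.

\emph{Let $v\ne v'$ be siblings, and let $\cp_v(S)\ge\eta x/d$. If $I$ is a block of length $M=\lceil C(G+h)\rceil$, then $\cp_{v'}(S^I)\ge\eta$ with probability at least $c$.}

By Chebyshev's inequality, with probability at least $1/2$ the block has at least $M/2$ descendants at the parent of $v$. Condition on this, and let $a$ be the leftmost of them. With probability at least $\eta x^2/d$, the character $a$ is present in a leaf of $S$ below $v$. Independently, with probability at least $x/2$, it survives to $v'$ and the other descendants of $I$ leave at least $G$ characters there.

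In that case consider $a$ and the next $G-1$ characters at $v'$, all of which descend from $I$. Let $S'$ be the set of leaves below $v'$ that contain a column $y$, from one of their families, with $a\preceq_{v'}y$. A character $b$ at distance $G$ from $a$ would satisfy $a\prec_{v'}b$ exactly when its independent range meets $S'$. Thus $\E\cp_{v'}(S')=u_k(G)\ge\delta$, where $k$ is the height of $v'$. It follows that $\cp_{v'}(S')\ge\eta$ with probability at least $\eta$. When all these events occur, $S'\subseteq S^I$. This proves the claim.

Now fix leaves $\ell$ and $\ell'$. Start with $S=\{\ell\}$, and replace $S$ by $S^I$ for successive blocks $I$ of length $M$. Say that $v$ is \emph{reached} if $\cp_v(S)\ge\eta$. A leaf is reached exactly when it belongs to $S$. Call a successful application of the claim a \emph{move}.

Suppose that $v$ is reached. Any sibling of $v$ can be reached in one move. The parent of $v$ has $\cp\ge\eta x$, so unless it is the root it can be reached in two moves, by way of one of its siblings. If $v$ is not a leaf, some child of $v$ has $\cp\ge\eta/d$, so every child can be reached in at most two moves. Hence at most $4h$ moves lead from $\ell$ to $\ell'$.

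Use each new block to attempt the next move. Different blocks have independent families, so each attempt succeeds with conditional probability at least $c$. By the Chernoff bound, $Ch$ attempts suffice except with probability $n^{-C_0-3}$. A union bound over $\ell$, $\ell'$ and the starting position shows that w.h.p.\ every block of length $ChM$ is complete.
\end{proof}

\subsection*{Long edges}

\begin{lem}
\label{long}
If $dx\le1$ and $L\le n^{C_0}$, then w.h.p.\ $\sigma\le W^{1+o(1)}$.
\end{lem}
\begin{proof}
Let $v$ have height $k$, and let $p$ and $q$ lie $j$ levels below $v$, where $1\le j\le k$. A block of length $\lceil4\mu th\rceil$ has a descendant at $v$ with probability at least $1/2$. This descendant is present both in a leaf below $p$ and in a leaf below $q$ with probability at least $x^{2j}s_{k-j}^2$. By independence and a union bound, the following holds w.h.p.\ for all $v,p,q$ at once: every block of length
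\[
M(k,j)=\lceil Ch^2x^{-2j}s_{k-j}^{-2}\rceil
\]
contains the position of such a column.

Let $T_k$ be least such that every block of length $T_k$ connects any two leaves lying below a common vertex of height $k$. Then $T_0=0$ and $\sigma\le T_h$. To connect two leaves we can move within the subtree of $p$, cross by the column just found, and move within the subtree of $q$. So
\[
T_k\le2T_{k-j}+M(k,j).
\]

If $dx<1$, fix $j_0$ with $4(dx)^{2j_0}\le1$, and use $j=\min(k,j_0)$. By Lemma~\ref{facts}(i), $M(k,j)\le C_2h^2(dx)^{-2k}$ for a constant $C_2$. Induction gives $T_k\le2C_2h^2(dx)^{-2k}$.

If $dx=1$, then $\gamma=\ln d$ and $M(k,j)\le Ch^4d^{2j}$. Put $j_i=\lceil i\ln2/(2\gamma)\rceil$. Induction on $i$, with $j=\min(k,j_i)$, gives $T_k\le C'h^4\,i\,2^i$ for all $k\le j_1+\dots+j_i$. This sum is asymptotic to $i^2\ln2/(4\gamma)$, so $T_h\le W^{1+o(1)}$.
\end{proof}

\subsection*{Proofs of Theorem~\ref{main} and Corollary~\ref{perm}}

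The upper bound for rigid $x$ is Lemma~\ref{all} with $G=1$. For loose $x$ with $dx>1$ it follows from Corollary~\ref{upper} and Lemma~\ref{all}, and for $dx\le1$ it is Lemma~\ref{long}. It remains to prove the lower bounds.

\emph{Loose $x$ with $dx\ge1$.} Let $M=\lfloor W^{1-\varepsilon/2}\rfloor$. Apply Proposition~\ref{lower} with $\kappa$ close to $1/(4\ln2)$ and $\gamma'$ close to $\gamma$. This gives $u_h(M)\le Ce^{-ch}$. Since $M^2=e^{O(\sqrt h)}$, w.h.p.\ no two of the first $M$ root characters are related by $\prec$. Each of them is a column with probability $s_h\ge1/(h+1)$, so w.h.p.\ the first and last quarters both contain one. Hence $\sigma\ge M/3$.

The same estimate shows that, when $L\le W^{1-\varepsilon}$, the root characters that are columns w.h.p.\ form an antichain. Every ordering of an antichain occurs in some linear extension, and this proves Corollary~\ref{perm}(a). Part (b) follows from $\sigma\le W^{1+\varepsilon/2}=o(L)$.

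\emph{The case $dx<1$.} Again let $M=\lfloor W^{1-\varepsilon/2}\rfloor$. A root character is present in leaves below two different children of the root with probability at most $(dxs_{h-1})^2\le1/W$. So w.h.p.\ none of the first $M$ root characters is. Then no chain with positions in $[1,M]$ passes from one child to another. By Lemma~\ref{facts}(ii), w.h.p.\ the first quarter of these characters has a descendant in the first leaf, and the last quarter has one in the last leaf. These two columns are unrelated by $\prec$, so $\sigma\ge M/3$.

\emph{Rigid $x$.} Let $M=\lfloor c_1h^2\rfloor$ with $c_1$ small, and let $D=\lfloor h/2\rfloor$. By Chebyshev's inequality, a given vertex of depth $D$ has more than $2M$ characters with positions in $[0,M]$ with probability $O(1/h)$. So w.h.p.\ at least half of the vertices of depth $D$ have at most $2M$ such characters.

From each of these vertices follow a fixed path to a leaf. Consider the event that no character with position in $[0,M]$ is present at the last internal vertex of the path, and that the immortal link then leaves exactly one descendant on the last edge. With $\tau=(h-D-1)t$, Lemma~\ref{facts}(ii) bounds its probability from below by
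\[
\frac{e^{-2M/(\mu\tau)}}{1+\mu\tau}\cdot\frac{\mu t}{(1+\mu t)^2}\ge d^{-h/4},
\]
if $c_1$ is small and $h$ is large. There are at least $d^D/2$ conditionally independent trials, so w.h.p.\ one succeeds.

The resulting column $y$ has position $0$ and is present in one leaf only. Everything to its right in that leaf has position above $M$. Thus $y\prec z$ fails for every column $z$ with $\pi(z)\le M$. W.h.p.\ some column has position in $(M/2,M]$, and then $\sigma\ge M/2$. \qed

\section{Rigid and loose edge lengths}
\label{phases}

We now show that the middle case of Theorem~\ref{main} occupies a substantial range, and that it stops short of the Kesten--Stigum bound.

\begin{thm}
\label{thm-phases}
(a) There is $x_1<d^{-1/2}$ such that every $x>x_1$ is rigid.

(b) The value $x$ is loose if, for some $\theta\in(0,1]$,
\begin{equation}
\label{crit}
\ln d-\Big(2-\frac\theta2-0.15\,\theta^2\Big)\ln\frac1x+2.17\Big(1-\frac1d\Big)\frac{s^2}{\theta^2}<0 .
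\end{equation}
In particular, every $x\le0.55$ is loose when $d=2$. For each $\varepsilon>0$, every $x\le d^{-1/2-\varepsilon}$ is loose when $d$ is large enough.
\end{thm}

\begin{proof}
If $A>1$, two adjacent root characters share a leaf with probability at least $1-1/A$, by Lemma~\ref{facts}(i). So $x$ is rigid. Proposition~\ref{ks} in the appendix completes the proof of (a).

For (b), let $f(g)=e^{\theta\sqrt g}$. Lemma~\ref{drift} applies with $\rho=\theta/2+0.15\theta^2$, because $r=\theta/(2\sqrt g)$ satisfies $r-r^2/2\le\theta/2-\theta^2/8$ and $gr^2=\theta^2/4$. By (\ref{crit}) we can choose $h_0$ so that, with $\bar u=s_{h_0}^2$,
\[
q:=Ax^{-\rho}\exp\big(2.17(1-1/d)\,\bar u/\theta^2\big)<1 .
\]
For $h\ge h_0$ we have $u_h\le\bar u$. We claim that, for these $h$, the bound $u_h\le\eta f$ implies $u_{h+1}\le q\eta f$. Since $u_{h_0}\le f$, the claim gives $u_h(1)\to0$.

Fix $g$ and put $\xi=Ax^{-\rho}\eta f(g)$. If $\xi\ge\bar u$, then $u_{h+1}(g)\le\xi\le q\eta f(g)$. Suppose that $\xi<\bar u$. For $g_i\le g$,
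\[
\varphi_h(g_i)\le\xi\,\frac{f(g_i)}{f(g)}\le\xi\exp\Big(-\frac{\theta(g-g_i)}{2\sqrt g}\Big).
\]
A composition of $g$ into $k$ parts has $\sum_i(g-g_i)=(k-1)g$. Lemma~\ref{rec} and the binomial theorem therefore give
\[
u_{h+1}(g)\le\xi\Big(1+(1-1/d)\,\xi e^{-\theta\sqrt g/2}\Big)^{g-1}
\le\xi\exp\Big((1-1/d)\,\bar u\,ge^{-\theta\sqrt g/2}\Big).
\]
The maximum of $ge^{-\theta\sqrt g/2}$ is $16/(e\theta)^2<2.17/\theta^2$. This proves the claim.

The left side of (\ref{crit}) increases with $x$. For $d=2$ and $x\ge1/2$ we have $s=(2x-1)/x^2$. At $x=0.55$ and $\theta=0.8$ the left side is less than $0.6932-0.8991+0.1853<0$. For the last statement, fix $\theta$ so small that $(2-\rho)(1/2+\varepsilon)>1$, use $s\le1$, and let $d$ grow.
\end{proof}

\section{Discussion}
\label{discussion}

The homology structure fixes the alignment up to a displacement that is polylogarithmic in $n$, of size $\exp(\Theta(\sqrt{\log n}))$, or polynomial in $n$. The middle scale is due to characters inserted long after the root. In that regime, some two among $M$ root characters share a leaf with probability at most $M^2A^h$. So chains made of root characters alone would need $M$ to be a power of $n$. Insertions, which are usually discarded when an ancestor is reconstructed, carry much of the information that fixes its order.

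The stationary TKF91 model has $\lambda<\mu$ and mean length $\lambda/(\mu-\lambda)$. Suppressing births only removes columns, so Proposition~\ref{lower} and Corollary~\ref{perm}(a) hold for every $\lambda\le\mu$, conditionally on the root length. The upper bounds for loose $x$ use $\lambda$ only through the mean and variance in Lemma~\ref{facts}(ii). These are $(1-o(1))M$ and at most $2\mu\tau M$ when $(\mu-\lambda)h\to0$, which is all that the proofs need. Corollary~\ref{perm} therefore applies to the stationary model whenever its mean length is large compared with $\log n$.

Our results concern the order that the homologies force. They do not say that the ancestral order cannot be guessed statistically, for example from the coordinates of the characters in the leaves.

Several questions remain. We have not proved that the loose values form an interval. A longer edge brings more deletions but also more insertions, so monotonicity is not evident. For binary trees, any change from loose to rigid occurs between $0.55$ and a number strictly below $1/\sqrt2$. It would also be interesting to treat unbalanced trees, and models that insert and delete whole segments.

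\section*{Appendix: The Kesten--Stigum bound}

At $dx^2=1$ two root characters share a leaf with probability tending to zero. We show here that chains through inserted characters make up for this, with room to spare.

\begin{prop}
\label{ks}
Every $x$ in some neighbourhood of $d^{-1/2}$ is rigid.
\end{prop}
\begin{proof}
First let $x=d^{-1/2}$, so that $s>0$. Let $a$ and $b$ be adjacent root characters. The set $\mathcal T$ of vertices at which both are present is a critical Galton--Watson tree. Given integers $K$ and $j$, call $v\in\mathcal T$ a \emph{fork} if
\begin{enumerate}
\item among the children of $v$, the character $a$ is present only at the first and $b$ only at the second;
\item each of $a$ and $b$ is present at $K$ or more vertices $j$ levels below $v$;
\item some character $z$, lying between $a$ and $b$ at $v$, is present at all vertices $j$ levels below $v$.
\end{enumerate}
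Let $N$ be the number of forks of depth less than $J$. Put
\[
c_2=\tfrac12\big(x(1-x)^{d-1}s\big)^2,
\]
and fix $K$ with $K^2\ge64/c_2^3$.

By Lemma~\ref{facts}(i) we can fix $j$ so that conditions 1 and 2 hold at a vertex of $\mathcal T$ with probability at least $1.6\,c_2$. At a vertex of $\mathcal T$ of depth $i$, the number of characters between $a$ and $b$ is geometric with mean $\mu ti$. So condition 3, which is independent of the other two, holds with probability tending to $1$ as $i\to\infty$. Each level of $\mathcal T$ has expected size $1$. We can therefore fix $J\ge\max(K,j)$ with $\E N\ge c_2J$. By Lemma~\ref{facts}(i), each of the first $J$ levels of $\mathcal T$ has second moment at most $J$, so $\E N^2\le J^3$.

Put $p=c_2/J^2$ and $\delta=c_2^2/(4J)$. Then
\begin{equation}
\label{slackineq}
p\,\E N-\tfrac12p^2\,\E N^2\ge\frac{c_2^2}{2J}>\delta .
\end{equation}
For $h<J+j$ we also have
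\begin{equation}
\label{base}
u_h(1)\ge\Prob(\mathcal T\text{ reaches depth }h)\ge\frac1{2J}>\delta .
\end{equation}
Keep $K,j,J,p,\delta$ fixed. The moments of $N$ and the finitely many survival probabilities in (\ref{base}) are continuous in $x$. So the left side of (\ref{slackineq}) and these probabilities exceed $\delta$ throughout a neighbourhood of $d^{-1/2}$. For $x$ in this neighbourhood we prove $u_h(1)\ge\delta$ by induction on $h$. By (\ref{base}) we may assume $h\ge J+j$.

Reveal the process down to $j$ levels below each vertex of $\mathcal T$ of depth less than $J$. This determines the $N$ forks. No vertex of $\mathcal T$ lies below a fork. Hence the subtrees starting $j$ levels below the forks are disjoint and still unrevealed.

At a given fork, $a$ and $z$ are together at the roots of $K$ of these subtrees, and $z$ and $b$ are together at the roots of $K$ others. By the induction hypothesis and Lemma~\ref{mono}, each subtree orders its pair with probability at least $\delta$. Since $K\delta\le1$, the fork yields $a\prec z\prec b$ with probability at least
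\[
\big(1-(1-\delta)^K\big)^2\ge(K\delta/2)^2=\frac{K^2c_2^4}{64J^2}\ge p ,
\]
independently of the other forks. Therefore
\[
u_h(1)\ge\E\big[1-(1-p)^N\big]\ge p\,\E N-\tfrac12p^2\,\E N^2>\delta .\qedhere
\]
\end{proof}

\end{document}
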